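# GLOBAL ENERGY GUARANTEES FOR STABLE STATES OF ROTATIONAL BOSE–EINSTEIN CONDENSATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local optimization methods for the rotational Gross–Pitaevskii energy can at best be expected to find a stable state, that is, a stationary state with positive semidefinite Hessian. We compare such states with the ground state. For repulsive interaction and a linear part that is bounded below, the energy of every stable state, measured from the bottom of the linear spectrum, is at most 4 times that of the ground state. This holds for continuous and discrete problems, and the factor 4 is optimal. Our main result concerns the two-dimensional Thomas–Fermi scaling, with fixed rotational speed $\Omega>0$, nonlinearity $\eta\to\infty$, and a smooth trap with regular Thomas–Fermi boundary. Suppose that a stable state is sparse: its density depletion in each interior disc of a fixed large number of healing lengths stays uniformly below that of a doubly quantized vortex. Then its bulk vortices have degree one and obey Feynman's rule down to the intervortex scale, and its energy is within $O(1)$ of the ground state energy $c\sqrt\eta+\frac\Omega4\log\eta+O(1)$. Sparsity is automatic for states that minimize the energy in an $L^2$-ball of radius $C\eta^{-1/2}$. Whether it holds for all stable states is left open.

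**Key words.** Bose–Einstein condensation, ground states, local minimizers, Hessian, vortex lattice, Feynman's rule

**MSC codes.** 35Q55, 35Q56, 35B35, 65K10, 90C26

## 1. Introduction.

A rotating Bose–Einstein condensate (BEC) carries its angular momentum in quantized vortices. At low temperature it is described by a wave function $\phi$, and its ground states minimize the Gross–Pitaevskii energy [2]

$$E(\phi)=\langle\phi,A\phi\rangle+\frac\eta2\int|\phi|^4,\qquad A=-\frac12\Delta+V-\Omega L_z,\tag{1.1}$$

subject to $\|\phi\|=1$. Here $\|\cdot\|$ is the $L^2$-norm, $V$ is the trap, $\eta>0$ is the nonlinearity strength, $\Omega$ is the rotational speed, and $L_z=-i\,x^\perp\cdot\nabla$. We write $E_{\min}$ for the minimum.

The standard solvers for this nonconvex problem, such as preconditioned gradient and conjugate gradient (PCG) methods [1], are local. Their theory provides convergence to stationary states and rates near a given minimizer [9, 11]. It does not compare the energy of the limit with $E_{\min}$.

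For global minimizers with large $\eta$, the vortex energy and the vortex density are known to leading order [6, 7]. Finer results are available for related models [8, 13, 16]. These results rest on comparison with a trial state, which is unavailable for a local minimizer. For nonminimizing Ginzburg–Landau solutions, Sandier and Serfaty [15] derived an equation for the limiting vorticity, and Serfaty [18] showed that stability passes to the limit for finitely many vortices. Rodiac [12] found that stability under inner variations adds no constraint on the mean-field vorticity. In superconductivity there are local minimizers with many different, unbounded numbers of vortices [5].

In [20], Zhang and Xue derived the Hessian of the discrete energy in real arithmetic and used it to precondition PCG with exact line search. They point out that the final state depends on the preconditioner and need not be a global minimizer. Yet in their Tables 8.9–8.13 the final energies of the two preconditioners differ by less than $0.003$, except for one case with a difference of $0.055$. This raises the question of what a semidefinite Hessian implies about the global problem.

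In this paper, we give two answers. Theorem 3.1 bounds the energy of every stable state by a factor 4, measured from the bottom of the spectrum of $A$. Theorem 3.2 shows that this factor is optimal. Theorem 4.2 treats the two-dimensional Thomas–Fermi scaling, where the number of vortices grows like $\sqrt\eta$. Under a sparsity condition on the scale of the vortex cores, stability forces a uniform vortex distribution and the ground state energy up to $O(1)$. Corollary 4.3 verifies the condition for minimizers in a ball of radius $C\eta^{-1/2}$.

The main tool is an identity for the Hessian along displacements of one vortex. It is a version of Earnshaw's theorem for point charges that needs no bound on the number of the other vortices. Translations and phase corrections have been used as test functions before [17, 18]. The limiting flow problem in section 6 is of the type studied in [4, 15], and the touching argument we apply to it is classical.

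Section 2 describes the problem, and section 3 gives the general bound. Section 4 states the main result. Its proof occupies sections 5–7, which treat a single vortex, the distribution of vortices, and the energy. Section 8 contains our conclusions.

## 2. Problem description and stable states.

Let $A$ be a self-adjoint operator on a complex $L^2$-space, with $e_0=\inf\operatorname{spec}A>-\infty$ and form domain contained in $L^4$. This covers (1.1) in two and three dimensions when $V-\frac12\Omega^2(x_1^2+x_2^2)$ is bounded below. It also covers the Fourier pseudo-spectral and finite difference energies of [20], with integrals replaced by weighted sums.

For a normalized $\phi$, the chemical potential and the residual are

$$\lambda=\langle\phi,A\phi\rangle+\eta\int|\phi|^4,\qquad r_\phi=(A+\eta|\phi|^2-\lambda)\phi .$$

The effective Hessian [20, (4.4)] is the real quadratic form

$$H(p)=\langle p,(A+2\eta|\phi|^2-\lambda)p\rangle+\eta\operatorname{Re}\int\bar\phi^2p^2,\qquad \langle\phi,p\rangle=0.\tag{2.1}$$

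DEFINITION 2.1. *A normalized state is* stable *if $r_\phi=0$ and $H\ge0$.*

Every local minimizer is stable. We assume no uniqueness, nondegeneracy, or spectral gap.

## 3. A global energy bound.

We allow a residual and a shift, so that the bound applies to computed states.

THEOREM 3.1. *Let $\|\phi\|=1$, and suppose that $H(p)\ge-\sigma\|p\|^2$ for all $p\perp\phi$, where $\sigma\ge0$. Then*

$$E(\phi)-e_0\le4(E_{\min}-e_0)+\sigma+2\|r_\phi\|.\tag{3.1}$$

*Proof.* Shift $A$ so that $e_0=0$, and put $\rho=|\phi|^2$. After a change of phase, any normalized $\psi$ has the form $c\phi+p$ with $c\ge0$ and $p\perp\phi$. Let $a=\langle\phi,A\phi\rangle$, $b=\langle\psi,A\psi\rangle$, and $T=A+\eta\rho-\lambda$. Averaging $H(p)$ and $H(ip)$ gives $\langle p,Tp\rangle\ge-\sigma-\eta\int\rho|p|^2$. Hence

$$b+\eta\int\rho|\psi|^2-\lambda=\langle\psi,T\psi\rangle\ge-\sigma-\eta\int\rho|p|^2+2c\operatorname{Re}\langle r_\phi,p\rangle .$$

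Since $\eta\rho\phi=\lambda\phi-A\phi+r_\phi$,

$$\eta\int\rho|p|^2=\eta\int\rho|\psi|^2-c^2\Big(2a+\eta\int\rho^2\Big)+2c\operatorname{Re}\langle A\phi,\psi\rangle-2c\operatorname{Re}\langle r_\phi,p\rangle .$$

Now use $|\langle A\phi,\psi\rangle|\le\sqrt{ab}$, $2c\sqrt{ab}-2c^2a\le b/2$, and $2c\|p\|\le1$. We obtain

$$\lambda\le\tfrac32b+2\eta\int\rho|\psi|^2+\sigma+2\|r_\phi\|.$$

As $E(\phi)=\lambda-\frac\eta2\int\rho^2$ and $2\rho|\psi|^2\le\frac12\rho^2+2|\psi|^4$, it follows that $E(\phi)\le4E(\psi)+\sigma+2\|r_\phi\|$. $\square$

In particular, a successful exact Cholesky factorization of the shifted Hessian certifies a lower bound for the discrete $E_{\min}$.

THEOREM 3.2. *For every $\delta>0$ there are $\eta>0$, $\Omega\in(0,1)$, a smooth radial trap on $\mathbb R^2$ that is harmonic outside a disc, and a local minimizer $\phi$, strict up to phase, such that $E(\phi)-e_0\ge(4-\delta)(E_{\min}-e_0)$.*

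*Proof.* See Appendix A. $\square$

## 4. Stable states with high nonlinearity.

From now on we work on $\mathbb R^2$ with $\Omega>0$ fixed. Let $W$ be smooth with $W\to\infty$ at infinity. Define $\mu_0$ by $\int(\mu_0-W)_+=1$, and assume that $\mu_0$ is a regular value of $W$. We use the Thomas–Fermi scaling (compare [7, 10])

$$\eta=\frac1{2\varepsilon^2},\qquad V(x)-\frac{\Omega^2}2|x|^2=\frac{W(\sqrt\varepsilon x)}{2\varepsilon},\qquad\phi(x)=\sqrt\varepsilon\,u(\sqrt\varepsilon x).$$

It includes every fixed harmonic trap whose frequencies exceed $\Omega$. It also includes harmonic plus quartic traps with quartic coefficient proportional to $\varepsilon$, provided $\mu_0$ is regular. We have $E(\phi)=\frac\varepsilon2\mathcal E(u)$, where

$$\mathcal E(u)=\int|Du|^2+\varepsilon^{-2}\Big(W|u|^2+\frac12|u|^4\Big),\qquad D=\nabla-\frac{iB}2x^\perp,\quad B=\frac{2\Omega}\varepsilon .$$

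With $\mu=2\varepsilon\lambda$, a stationary state solves

$$-D^2u=\varepsilon^{-2}(m-\rho)u,\qquad m=\mu-W,\quad\rho=|u|^2.\tag{4.1}$$

Where $m>0$, the healing length is $\xi=\varepsilon/\sqrt m$ and the core set is $S=\{\rho\le m/2\}$. Put $e_{TF}=\mu_0-\frac12\int(\mu_0-W)_+^2$. Discs are denoted by $B(x,r)$.

DEFINITION 4.1. *A stationary state is $(M,K)$-sparse if*

$$\int_{B(x,K\xi(x))}(m-\rho)^2\le M\varepsilon^2m(x)\qquad\text{whenever }m(x)\ge\varepsilon^{5/8}.\tag{4.2}$$

An isolated vortex of degree $q$ contributes about $2\pi q^2\varepsilon^2m$ to this integral. The condition involves only the density. It permits vortices of either sign a bounded number of healing lengths apart, and flow at a fixed fraction of the speed of sound.

THEOREM 4.2. *Let $M\ge2\pi$ and $q_M=\lfloor\sqrt{M/2\pi}\rfloor$. There are $K,C,\varepsilon_0>0$, depending only on $W,\Omega,M$, such that every stable $(M,K)$-sparse state with $\varepsilon<\varepsilon_0$ has the following properties.*

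(i) *The set $S\cap\{m\ge\varepsilon^{1/4}\}$ is covered by discs $B(a,C\xi(a))$ whose centers are at least $\sqrt\varepsilon/C$ apart. The degrees of $u$ around them satisfy $1\le q_a\le q_M$.*

(ii) *For every disc $B(x,R)\subset\{m\ge\varepsilon^{1/4}\}$,*

$$\Big|\sum_{a\in B(x,R)}q_a-\frac{\Omega R^2}\varepsilon\Big|\le C\Big(1+\frac R{\sqrt\varepsilon}\Big).$$

(iii) *The energy satisfies*

$$\frac\Omega4\log\eta-C\le E(\phi)-e_{TF}\sqrt{\eta/2}\le q_M\frac\Omega4\log\eta+C .$$

COROLLARY 4.3. *There is $K_1=K_1(W,\Omega)$ such that, for small $\varepsilon$, conclusions* (i)–(iii) *hold with $q_M=1$ in each of the following cases.*

(a) *$u$ minimizes $\mathcal E$ among normalized $u'$ with $\|u'-u\|\le K_1\varepsilon$.*

(b) *$u$ is stable, and $\mathcal E((u+p)/\|u+p\|)\ge\mathcal E(u)$ for all $p$ supported in a disc $B(x,K_1\xi(x))$ with $m(x)\ge\varepsilon^{5/8}$.*

*Case* (a) *includes the ground states. Consequently, $E(\phi)-E_{\min}=O(1)$ in both cases, and also for all states in Theorem 4.2 when $M<8\pi$.*

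Case (b) means that neither a direction of negative curvature nor an exact line search along a core-sized direction can improve the state.

## 5. The Hessian near one vortex.

To prove Theorem 4.2, it suffices to take a sequence of stable $(M,K)$-sparse states with $\varepsilon\to0$ and $K\to\infty$, and to establish (i)–(iii) along a subsequence with a fixed constant. We suppress the index and pass to subsequences freely. The symbols $\lesssim$, $\ll$, $O$, and $o$ refer to this sequence. A bound proved for every sequence of points is uniform in the points. Decreasing $K$ preserves (4.2), so we assume $K\le|\log\varepsilon|$.

Call a point *interior* if $m\gtrsim\varepsilon^{0.6}$ there, and set $\ell=\min\{\varepsilon^{1/2},\varepsilon^{0.35}m^{1/2}\}$. At interior points,

$$\frac\xi\ell+\frac\ell m+\frac{\ell^3}{m^2\xi}\lesssim\varepsilon^{0.05},\qquad\frac\ell\xi\lesssim\varepsilon^{-1/2},\qquad B\ell^2\lesssim1.\tag{5.1}$$

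Thus $m$, $\xi$, and $\ell$ vary by factors $1+o(1)$ on discs of radius $O(\ell)$. Define

$$f=|u|,\qquad j=\operatorname{Im}(\bar uDu),\qquad v=j/\rho,\qquad w=j/\max(\rho,m/2),$$

$$\mathsf e=|Du|^2+\varepsilon^{-2}\big(\tfrac12(\rho-m_+)^2+m_-\rho\big).$$

We have $w=v$ outside $S$, and $\operatorname{div}j=0$. Where $u\neq0$,

$$\operatorname{curl}v=-B,\qquad-\Delta f+|v|^2f=\varepsilon^{-2}(m-f^2)f.\tag{5.2}$$

**5.1. Preliminary estimates.** We use two published results on smooth solutions $U:\mathbb R^2\to\mathbb C$ of $-\Delta U=(1-|U|^2)U$. Here $\alpha$ is the polar angle.

- **(Q)** If $\int(1-|U|^2)^2<\infty$, then $|U|\to1$ at infinity. Near infinity $U=|U|e^{i(q\alpha+\psi)}$ with $q\in\mathbb Z$ and $\nabla\psi\in L^2$, and $\int(1-|U|^2)^2=2\pi q^2$ [3].
- **(L)** If $U$ minimizes $\int|\nabla U|^2+\frac12(1-|U|^2)^2$ under all compactly supported perturbations, then $\int(1-|U|^2)^2\le2\pi$ [14, 19].

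LEMMA 5.1. *We have $\rho\le m_++C\varepsilon^{2/3}$, $\mu\to\mu_0$, and $\int_{\{m\le\sqrt\varepsilon\}}\mathsf e\lesssim\varepsilon^{-1/2}$. At interior points, $\mathsf e\lesssim m/\xi^2$ and $\xi|w|+\xi^2|\nabla w|\lesssim1$. Moreover,*

$$\rho/m\to1\quad\text{and}\quad\xi|v|\to0\qquad\text{if }\operatorname{dist}(x,S)\gg\xi.\tag{5.3}$$

*Proof.* Theorem 3.1 and a fixed trial function show that $\varepsilon^2\mathcal E(u)$ is bounded, and hence so is $\mu$. By (4.1), $\Delta\rho\ge2\varepsilon^{-2}(\rho-m)\rho$. On $B(x,r)$, compare $\rho$ with $\sup m_++C\varepsilon^2r^2/(r^2-|y-x|^2)^2$. The choice $r=\varepsilon^{2/3}$ gives the first bound.

Testing (4.1) with $u$ gives $\int m_-\rho\lesssim1$, so no mass escapes to infinity. By (4.2) and a covering argument, $\rho-m\to0$ in $L^2(\{m\ge t\})$ for each $t>0$. Therefore $\int m_+\to1$ and $\mu\to\mu_0$. Next, test (4.1) with $\chi^2u$, where $\chi=1$ on $\{m\le t\}$ and $\chi=0$ on $\{m\ge2t\}$. For $t=\sqrt\varepsilon$ this gives $\int_{\{m\le t\}}\mathsf e\lesssim1+t^3/\varepsilon^2$.

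Let $m(x)\ge\varepsilon^{5/8}$. After centering the gauge at $x$, the functions $u(x+\xi\,\cdot)/\sqrt{m(x)}$ are locally bounded. By elliptic regularity they converge in $C^2_{\rm loc}$ to an entire solution $U$, which we call the *blow-up* at $x$. This gives the pointwise bounds. By (4.2) and (Q), the degree of $U$ satisfies $2\pi q^2\le M$. If $q=0$, then $U$ is a constant of modulus one. This is the case if $|U|^2\ge\frac12$ everywhere, which proves (5.3). $\square$

In particular, the blow-up at an interior point of $S$ has $q\ne0$.

LEMMA 5.2. *There is $\delta_0>0$ with the following property. Let $x$ be interior and $\xi\le r\lesssim\ell$. Suppose that $\rho\ge m/2$ and $\xi|v|\le\delta_0$ on $B(x,r)$, and put $\kappa=r^{-1}+\sup_{B(x,r)}|v|$. Then, on $B(x,r/2)$,*

(a) $|\rho-m|\lesssim\varepsilon^2\kappa^2$ *and* $|\nabla f|\lesssim\sqrt m\,(\xi\kappa^2+m^{-1})$;

(b) $|v(y)-v(y')|\lesssim\kappa\,(|y-y'|/r)^{1/2}$;

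(c) $|v|\lesssim r^{-1}+\big(r^{-2}\int_{B(x,r)}|v|^{3/2}\big)^{2/3}$.

*Proof.* The function $h=f-\sqrt m$ solves

$$-\Delta h+\varepsilon^{-2}f(f+\sqrt m)h=\Delta\sqrt m-|v|^2f .$$

The coefficient is comparable to $\xi^{-2}$, and the right side is $O(\sqrt m\,\kappa^2)$. An exponential barrier gives $|h|\lesssim\sqrt m\,\xi^2\kappa^2$ on $B(x,3r/4)$. The gradient estimate on the scale $\xi$ then gives (a).

For (b), use units with $\xi=m(x)=1$, and let $\chi$ be a cutoff for $B(x,r)$. The function $g=\partial_kf$ solves

$$-\Delta g+(|v|^2+3f^2-m)g=f(\partial_km-2v\cdot\partial_kv).$$

The coefficient is at least $\frac13$, and $|g|\lesssim1$, $|\nabla m|\lesssim r^{-1}$. Testing with $\chi^4g^3$ gives $\|\chi\nabla f\|_4\lesssim\delta_0\|\chi\nabla v\|_4+r^{-1/2}$. Since $\operatorname{div}v=-2v\cdot\nabla f/f$ and $|\operatorname{curl}v|\lesssim r^{-2}$, the Calderón–Zygmund inequality yields

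$$\|\chi\nabla v\|_4\lesssim\delta_0^2\|\chi\nabla v\|_4+\kappa r^{-1/2}.$$

Absorb the first term and apply Morrey's inequality.

It suffices to prove (c) at $x$. Let $y$ maximize $(r-|y-x|)^2|v(y)|$, and put $t=(r-|y-x|)/2$. Then $|v|\le4|v(y)|$ on $B(y,t)$. If $t|v(y)|\le1$, then $|v(x)|\lesssim r^{-1}$. Otherwise (b) gives $|v|\ge|v(y)|/2$ on $B(y,ct)$, and (c) follows. $\square$

The same proof applies to a blow-up $U$, with no upper bound on $r$. Note that $\nabla U\to0$ at infinity, since limits of distant translates are constant. Thus (Q) and (c) show that $|y||\nabla\psi|$ is bounded at infinity, and (b) improves this to

$$|y|\,|\nabla(U/|U|)(y)|\to|q|\qquad(|y|\to\infty).\tag{5.4}$$

**5.2. Displacement of a vortex.** Call $(a,R)$ an *isolated core* if $a\in S$ is interior, $\xi\ll R\lesssim\ell$, and $S\cap B(a,2R)\subset B(a,L\xi)$ for a fixed $L$. Write $r=|x-a|$, and let $q\ne0$ be the degree of the blow-up at $a$. On circles with $L\xi<r<2R$,

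$$\oint v\cdot\tau=2\pi q-\pi Br^2,\qquad\oint j\cdot n=0.\tag{5.5}$$

The scaled Hessian is the symmetric real bilinear form with

$$Q(p,p)=\int|Dp|^2-\varepsilon^{-2}(m-\rho)|p|^2+2\varepsilon^{-2}(\operatorname{Re}\bar up)^2 .$$

Let $\widetilde Q$ be $Q$ composed with the projection $p\mapsto p-u\operatorname{Re}\langle u,p\rangle$. Since $iu$ is in the kernel of $Q$, stability means that $\widetilde Q\ge0$.

Let $\xi\ll s\ll R$. Let $\chi$ be a fixed smooth radial cutoff, rescaled to equal 1 on $B(a,s)$ and 0 outside $B(a,2s)$. For a unit vector $e$, put

$$Y_e=(v\cdot\nabla\chi)\,e+(B\chi-\nabla\chi\times v)\,e^\perp .$$

Let $\theta_e$ be the decaying solution of $\Delta\theta_e=-\operatorname{div}Y_e$ on $\mathbb R^2$, and define

$$p_e=\chi\,e\cdot Du+i\theta_eu,$$

$$G_e=|\nabla\chi|^2(v\cdot e)^2+B(B\chi^2-2\chi\nabla\chi\times v)+2Y_e\cdot\nabla\theta_e+|\nabla\theta_e|^2 .$$

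The first term of $p_e$ moves the core, and the second adjusts the phase around it.

LEMMA 5.3. *Suppose that $|w|\lesssim1/r$ for $r\le4s$, and put $\mathcal R=\varepsilon^2s^{-4}+s^2\varepsilon^{-2}+|\log\varepsilon|/s$. Then*

$$|Y_e|+|\nabla\theta_e|+|G_e|^{1/2}\lesssim(s+r)^{-2},\qquad\int Y_e=2\pi q\,e^\perp+o(1),$$

$$\widetilde Q(p_e,p_e)=\int\rho\,G_e+O(\mathcal R),\qquad\int(G_e+G_{e^\perp})=2\pi Bq.\tag{5.6}$$

*If $p',Y',\theta'$ belong to a second such core at distance $O(\ell)$, with the same $s$ and a disjoint cutoff, then*

$$\widetilde Q(p_e,p')=\int\rho\,(Y_e\cdot\nabla\theta'+Y'\cdot\nabla\theta_e+\nabla\theta_e\cdot\nabla\theta')+O(\mathcal R).\tag{5.7}$$

*Proof.* See Appendix B. $\square$

The second identity in (5.6) is exact, and the surrounding flow has dropped out of it. The next lemma supplies the hypothesis of Lemma 5.3 even when that flow is fast.

LEMMA 5.4. *Let $(a,R)$ be an isolated core. Let $\Lambda\ge1/R$, and suppose that $|v|\lesssim\Lambda$ for $R/2\le r\le R$. Then*

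$$|w|\lesssim r^{-1}+\Lambda(r/R)^\gamma\qquad(0<r\le R)\tag{5.8}$$

*with $\gamma=\frac12$. If $\Lambda=1/\xi$, this also holds with $\gamma=\frac32$.*

*Proof.* By (5.4), we can enlarge $L$ so that $|y||\nabla(U/|U|)|\le|q|+\frac12$ for $|y|\ge L$. Let $\Lambda'\ge0$ be minimal with

$$|v|\le(|q|+1)/r+\Lambda'(r/R)^\gamma\qquad(L\xi\le r\le R).$$

Suppose that $\Lambda'\gg\Lambda$. Equality holds somewhere on a circle $r=s$, and $s\gg\xi$ by the choice of $L$. Let $\kappa$ be the common value there.

By (5.3) and Lemma 5.2(b), $\kappa^{-1}(v_1-iv_2)(a+sz)$ converges locally uniformly away from $z=0$. The limit $F$ is holomorphic, since the limiting field has no divergence or curl, and $\max_{|z|=1}|F|=1$. If $s/R$ had a positive limit, $F$ would vanish on the annulus corresponding to $R/2<r<R$. Hence $s\ll R$.

Put $\beta=\lim(s\kappa)^{-1}$. By (5.5), $F$ has residue $-iq\beta$, and

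$$|F(z)|\le\beta(|q|+1)/|z|+|z|^\gamma\qquad(z\ne0).$$

If $\beta=0$, then $F=0$, because $\gamma$ is not an integer. So $\beta>0$, and

$$F_0:=F/\beta=-iq/z+c_0+c_1z,$$

with $c_1=0$ if $\gamma=\frac12$. Also $|w|\lesssim1/r$ for $r\le4s$. We show that $c_0=c_1=0$. This is a contradiction, since $\beta|q|<\beta(|q|+1)\le1$.

*Stationarity gives $c_0=0$.* By (4.1), the tensor $T_{kl}=2\operatorname{Re}(\overline{D_ku}D_lu)-\mathsf e\,\delta_{kl}$ satisfies

$$|\operatorname{div}T|\lesssim\varepsilon^{-2}|m-\rho|+B|j|.$$

Lemma 5.2(a) gives $|m-\rho|\lesssim\varepsilon^2(\xi+r)^{-2}$ for $r\le2s$. The flux of $T$ through $r=s$ is therefore $O(|\log\varepsilon|+Bms)=o(m/s)$. On that circle, $T=m(2v\otimes v-|v|^2I)+o(m/s^2)$. Thus $\oint F_0^2\,dz=0$, that is, $qc_0=0$.

*Stability gives $c_1=0$.* Here $\gamma=\frac32$ and $\Lambda=1/\xi$. From $\beta>0$ we get $s\lesssim\xi(R/\xi)^{3/5}$. By (5.1), $s^4\lesssim\xi R^3\ll m\varepsilon^2$, and so $\mathcal R=o(m/s^2)$. Multiply the first formula in (5.6) by $s^2/m$ and pass to the limit. The tail is controlled by $\rho\lesssim m(a)+r$. We obtain $\int G_e\ge0$ for the limiting field $F_0$, with $B=0$.

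Identify vectors with complex numbers, and put $\Theta=\chi F_0+iq/z$. Then $Y_e=2e\bar\partial\Theta$ and $\theta_e=-\operatorname{Re}(e\Theta)$. For $g$ holomorphic off the origin, $\int g\,\bar\partial\chi=-\pi\operatorname{Res}_0g$, and likewise with $\chi^2$. Hence

$$\begin{aligned}\int G_e&=2\operatorname{Re}\,e^2\!\int(F_0^2\,\partial\chi\,\bar\partial\chi-\partial\Theta\,\bar\partial\Theta)\\&=-2\operatorname{Re}\,e^2\!\int F_0\,\bar\partial\chi\,(\chi F_0'-iqz^{-2})=2\pi q\operatorname{Im}(c_1e^2).\end{aligned}$$

This is nonnegative for all $e$ only if $c_1=0$. $\square$

## 6. Distribution of the vortices.

**6.1. Separation.** We first compare the trace in (5.6) with the interaction in (5.7).

LEMMA 6.1. *An isolated core $(a,R)$ satisfies $Bq\ge-o(R^{-2})$. There is no pair of isolated cores $(a,R)$, $(a',R)$ with $|a-a'|=8R\ll\ell$.*

*Proof.* Take $s=\xi(R/\xi)^{0.51}$. Lemma 5.4 with $\gamma=\frac32$ gives $|w|\lesssim1/r$ for $r\le4s$. By (5.1),

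$$\frac{\mathcal RR^2}m\lesssim\Big(\frac\xi R\Big)^{0.04}+\Big(\frac R\xi\Big)^{0.02}\frac{R^3}{m^2\xi}+|\log\varepsilon|\Big(\frac{R^3}{m^2\xi}\Big)^{1/2}\to0 .$$

Lemmas 5.2(a) and 5.4, together with (5.3), give a sequence $\delta\to0$ such that

$$\frac{|\rho-m(a)|}{m(a)}\lesssim\frac rm+\frac{\xi^2}{(\xi+r)^2}+\min\{(r/R)^3,\delta\}\qquad(r\le R).\tag{6.1}$$

The integral of the right side over $B(a,R)$ is $o(R^{-2})$ with the weight $(s+r)^{-4}$, and $o(1)$ with the weight $(s+r)^{-2}$. Outside $B(a,R)$, we have $G_e\ge0$ and $\rho\le m(a)+Cr+C\varepsilon^{2/3}$. Therefore (5.6) implies

$$0\le\widetilde Q(p_e,p_e)+\widetilde Q(p_{e^\perp},p_{e^\perp})\le m(a)\big(2\pi Bq+o(R^{-2})\big).\tag{6.2}$$

This proves the first assertion.

For a pair as in the statement, $BR^2\to0$. So (6.2) and the Cauchy–Schwarz inequality for $\widetilde Q$ give $\widetilde Q(p_e,p'_e)=o(m/R^2)$.

In (5.7) we may replace $\rho$ by $m(a)$ at a cost of $o(m/R^2)$. On the two discs of radius $R$ this follows from (6.1). Elsewhere it follows by dominated convergence, since (4.2) gives $\rho/m(a)\to1$ locally in measure on the scale $R$. The remaining integral is

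$$\int Y_e\cdot\nabla\theta'_e=-2\pi qq'\;e^\perp\cdot(\nabla^2\log|\cdot|)(a-a')\,e^\perp+o(R^{-2}).$$

For $e$ parallel to $a-a'$, its modulus is at least $(2\pi-o(1))|a-a'|^{-2}$. This is a contradiction. $\square$

PROPOSITION 6.2. *There are $L,c>0$ such that $S\cap\{m\ge\frac12\varepsilon^{0.6}\}$ is covered by discs $B(a,L\xi(a))$ with $a\in S$ and $|a-a'|\ge c\,\ell(a)$ for $a\neq a'$. Their degrees satisfy $1\le|q_a|\le q_M$, and $q_a>0$ if $m(a)\ge\varepsilon^{0.3}$.*

*Proof.* Suppose first that $x,y\in S$ are interior with $\xi\ll|x-y|\ll K\xi$. Consider families of sequences in $S\cap B(x,K\xi/2)$ that contain $x,y$ and have mutual distances $\gg\xi$. By (Q) and (4.2), such a family has at most $M/2\pi$ members. A maximal family covers that part of $S$ by discs of radius $O(\xi)$. Among its members at distance $o(K\xi)$ from $x$, a closest pair contradicts Lemma 6.1.

Hence $S\cap\{m\ge\frac14\varepsilon^{0.6}\}$ consists of clusters of diameter $O(\xi)$ at mutual distances $\gtrsim K\xi$. Choose a center in each cluster, and let $d(a)$ be the distance from $a$ to the nearest other center $a'$.

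Suppose that $d(a)\ll\ell$ for a center in the region of the proposition. Replace $a$ by $a'$ as long as $d(a')<d(a)/2$. The process stops after a total displacement $o(\ell)$, and the final pair contradicts Lemma 6.1. This proves the separation.

If $m(a)\ge\varepsilon^{0.3}$, then $\ell=\sqrt\varepsilon$. The first assertion of Lemma 6.1, with $R$ a small multiple of $\ell$, gives $q_a>0$. $\square$

It follows that $\nu=\operatorname{curl}w+B$ is supported in the core discs. On each of them, $\int\nu=2\pi q_a$ and $\int|\nu|\lesssim1$.

**6.2. The flow between the vortices.** Separation still allows large regions without vortices. We now exclude them. Fix $c_0>0$ so small that $m$ varies by at most a quarter of $m(x)$ on $B(x,2c_0m(x))$. Define

$$\varrho_\Lambda(x)=\min\{\varepsilon\Lambda,c_0m(x)\},\qquad N_\Lambda(x)=\Big(\frac1{\pi\varrho_\Lambda^2}\int_{B(x,\varrho_\Lambda)}|w|^{3/2}\Big)^{2/3}.$$

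PROPOSITION 6.3. *Eventually along the sequence, $N_\Lambda(x)\le\Lambda$ holds in each of the following cases:*

(i) $m(x)\ge\varepsilon^{0.6}$ *and* $\Lambda\ge\varepsilon^{-0.71}$;

(ii) $m(x)\ge\varepsilon^{0.28}$ *and* $\Lambda\ge C\varepsilon^{-1/2}$*, for a suitable fixed $C$.*

*Proof.* If either claim fails, we construct a nonzero limiting flow and then show that it vanishes.

*Step 1. Choice of scale.* If (i) fails, take the largest $\Lambda$ for which $\max_{m\ge\varepsilon^{0.6}}N_\Lambda=\Lambda$, and a maximum point $x$. Then $\Lambda\ge\varepsilon^{-0.71}$. Since $|w|\lesssim\sqrt m/\varepsilon$, we have $m(x)\gtrsim\varepsilon^{0.58}$. Also $\varrho=\varrho_\Lambda(x)\to0$, because $\varepsilon w\to0$ boundedly and in measure by (5.3) and Proposition 6.2.

Suppose instead that (i) holds and (ii) fails. Let $\Lambda(x)$ be the largest $\Lambda$ with $N_\Lambda(x)\ge\Lambda$. The argument for (i) bounds it by $\varepsilon^{-0.71}$. Start at a point with $m\ge\varepsilon^{0.28}$ and $\Lambda(x)\gg\varepsilon^{-1/2}$. Replace $x$ by $x'$ whenever

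$$|x'-x|\le|\log\varepsilon|\,\varepsilon\Lambda(x)\qquad\text{and}\qquad\Lambda(x')>2\Lambda(x).$$

The total displacement is $o(\varepsilon^{0.28})$. At the final point put $\Lambda=\Lambda(x)$ and $\varrho=\varepsilon\Lambda$. Then $N_\Lambda(x)=\Lambda$, and $N_{3\Lambda}\le3\Lambda$ on $B(x,|\log\varepsilon|\varrho)$.

*Step 2. The limit equations.* Put $\widehat w(y)=w(x+\varrho y)/\Lambda$ and $b=\lim B\varrho/\Lambda\in[0,2\Omega]$. There are two cases.

- If $m(x)\gg\varrho$, the limiting domain is $\mathbb R^2$ and $b=2\Omega$. We set $\omega=1$.
- Otherwise, since $\mu_0$ is regular, the limiting domain is $\{y_2>0\}$ after a rigid motion. We set $\omega=y_2$. This case occurs only for (i).

On compact subsets, $\widehat w$ is bounded in $L^{3/2}$, and $\Lambda^{-1}\ll\ell\ll\varrho$. By Proposition 6.2, the density of vortices is at most

$$C\ell^{-2}\le C(\varepsilon^{-1}+\varepsilon^{-0.7}/m).\tag{6.3}$$

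So the rescaled measures $\varrho\nu/\Lambda$ are locally bounded and have a weak limit with $|\nu_\infty|\le Cb$.

For each $\delta>0$, (5.3) gives $|w-j/m|\le\delta|w|$ outside discs of radius $L_\delta\xi$ around the centers. Those discs contribute $O(L_\delta^2\xi^{1/2}\ell^{-2})=o(\Lambda^{3/2})$ to the mean of $|w-j/m|^{3/2}$. Since $\operatorname{div}j=0$, both $\operatorname{div}\widehat w$ and $\operatorname{curl}\widehat w$ are precompact in $W^{-1,3/2}_{\rm loc}$. Hence $\widehat w\to w_\infty$ strongly in $L^{3/2}_{\rm loc}$, and

$$w_\infty\not\equiv0,\qquad\operatorname{div}(\omega w_\infty)=0,\qquad\operatorname{curl}w_\infty=\nu_\infty-b .$$

Elliptic estimates on the averaging discs show that $w_\infty$ is bounded and lies in $W^{1,4}_{\rm loc}$. In particular, it is continuous.

*Step 3. There is no vorticity where the flow is nonzero.* Let $b>0$. Then $\varrho$ is comparable to $\varepsilon\Lambda$, and $\ell=\sqrt\varepsilon$ on compact subsets. Suppose that $\nu_\infty\not\equiv0$ on a disc where $|w_\infty|\ge c_1>0$.

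That disc contains $\gtrsim\varrho^2/\varepsilon$ centers. For $R$ a small multiple of $\sqrt\varepsilon$, the discs $B(a,2R)$ are disjoint and cover a fixed fraction of its area. So on one of them the mean of $|\widehat w-w_\infty|^{3/2}$ tends to zero. Lemmas 5.2(c) and 5.4 then give $|w|\lesssim r^{-1}+\Lambda(r/R)^{1/2}$. As $\Lambda R\to\infty$, this contradicts $|w_\infty|\ge c_1$ on an annulus whose radius is a small fixed fraction of $R$.

The gradient of $w_\infty$ vanishes almost everywhere on its zero set. We conclude that

$$\operatorname{curl}w_\infty=-b\,\mathbf 1_{\{w_\infty\ne0\}}.\tag{6.4}$$

This also holds for $b=0$.

*Step 4. The plane.* Write $\omega w_\infty=-\nabla^\perp\psi$. For $\omega=1$, the function $\psi$ is $C^1$ and Lipschitz, and it is smooth with $\Delta\psi=b$ where $\nabla\psi\ne0$. Suppose that $\nabla\psi(y^0)\ne0$. Then $\psi-\frac b8|y-y^0|^2$ has a maximum at some $y^1\ne y^0$. There $\nabla\psi\ne0$ and $\Delta\psi\le b/2$, which is impossible.

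*Step 5. The half-plane.* We claim that

$$\int_{y_2>0}(\zeta\operatorname{curl}w_\infty+\nabla\zeta\times w_\infty)=0\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R^2).\tag{6.5}$$

Before taking the limit, multiply $\zeta$ by a cutoff that rises from 0 to 1 on $\varepsilon^{0.6}\le m\le2\varepsilon^{0.6}$, and integrate by parts. In this layer $|w|\lesssim\varepsilon^{-0.7}$, so the derivative of the cutoff contributes $O(\varepsilon^{-0.7}/\Lambda)\to0$. By $N_\Lambda\le\Lambda$ and (6.3), the other terms contribute $O(t+\varepsilon^{-0.7}|\log\varepsilon|/\Lambda)$ from the strip $m\le t\varrho$. Passing to the limit and then letting $t\to0$ proves (6.5).

If $b=0$, then $w_\infty=\nabla\varphi$ with $\varphi$ Lipschitz and $\operatorname{div}(y_2\nabla\varphi)=0$. As an axisymmetric function on $\mathbb R^3$, $\varphi$ is harmonic, since the axis is removable. It is therefore affine, so $w_\infty$ is a constant parallel to the boundary. By (6.5), this constant is zero.

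If $b>0$, apply Step 4 on a disc of fixed large radius around a point $y^0$, with the weight $y_2/y_2^0$. The equation there is $\Delta\psi=b+O(1/y^0_2)$ on $\{\nabla\psi\neq0\}$. So $w_\infty$ vanishes above some height, and $P=\{w_\infty\ne0\}$ lies in a strip. Using (6.4) and a cutoff in $y_1/T$ in (6.5), we get

$$b\,|P\cap\{|y_1|<T\}|\le CT^{-1}|P\cap\{|y_1|<2T\}|.$$

The right side is bounded, so $|P|<\infty$. It then tends to zero as $T\to\infty$, so $w_\infty=0$. This is the final contradiction. $\square$

## 7. The energy of a stable state.

*Proof of Theorem 4.2.* Part (i) follows from Proposition 6.2. Put

$$d(x)=\min\{\ell,\ \xi+\min_a|x-a|\}.$$

Proposition 6.3(ii) and Lemmas 5.2 and 5.4 give

$$|w|\lesssim d^{-1},\qquad|\rho-m|\lesssim\varepsilon^2d^{-2},\qquad|\nabla f|\lesssim\sqrt m\,(\xi d^{-2}+m^{-1})\tag{7.1}$$

on $\{m\ge2\varepsilon^{0.28}\}$. For (ii), test $\nu=\operatorname{curl}w+B$ with a cutoff of the disc whose transition layer has width $\sqrt\varepsilon$.

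For (iii), we start from the identity

$$\mathcal E(u)=\int\mathsf e+\varepsilon^{-2}\Big(\mu-\frac12\int m_+^2\Big).\tag{7.2}$$

By Lemma 5.1, the region $m\le\sqrt\varepsilon$ contributes $o(1/\varepsilon)$.

In the rim $\sqrt\varepsilon\le m\le4\varepsilon^{0.28}$, Lemma 5.2 and the bound $|w|\lesssim1/\xi$ give

$$\mathsf e(x)\lesssim m\,d^{-2}+m\,\xi^{-1/2}d^{-2}\int_{B(x,d/2)}|w|^{3/2}.$$

By (6.3), the first term integrates to $O(\varepsilon^{-0.44}|\log\varepsilon|)$. By Fubini's theorem and Proposition 6.3(i), the second integrates to

$$O(\varepsilon^{-0.15}\,\varepsilon^{0.28}\,\varepsilon^{-1.065})=o(1/\varepsilon).$$

Now let $t=3\varepsilon^{0.28}$, and let $R$ be a small multiple of $\sqrt\varepsilon$. The region $m\ge t$ contains $O(1/\varepsilon)$ centers. By (7.1), all contributions to $\int\mathsf e$ from this region total $O(1/\varepsilon)$, except for $\int\rho|v|^2$ over the annuli $2L\xi<|x-a|<R$.

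On such an annulus, write $v=v_0+\nabla\varphi$ with $v_0=(q_a/r-Br/2)\tau$. By (5.5) and (7.1), $\varphi$ is single valued and has bounded oscillation on each circle. Since $j$ has zero divergence and zero flux, $\int\rho v\cdot\nabla\varphi=O(1)$. Also $\int v_0\cdot\nabla\varphi=0$ and $|\rho-m(a)|\lesssim r+\varepsilon^2/r^2$. Hence

$$\int\rho|v|^2=m(a)\int|v_0|^2+O(1)=\pi m(a)q_a^2|\log\varepsilon|+O(1),$$

where we used that $m|\log m|$ is bounded. Summation gives

$$\int\mathsf e=\pi|\log\varepsilon|\sum_{m(a)\ge t}m(a)q_a^2+O(1/\varepsilon).\tag{7.3}$$

The same estimates give $\int(\rho-m_+)^2+\int m_-\rho\lesssim\varepsilon$. Therefore $\int m_+=1+O(\sqrt\varepsilon)$ and $\mu-\mu_0=O(\sqrt\varepsilon)$. The last bracket in (7.2) is stationary at $\mu_0$, so it equals $e_{TF}+O(\varepsilon)$.

Finally, testing $\nu=\operatorname{curl}w+B$ with $(m-t)_+$ and using (7.1) gives

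$$2\pi\sum_{m(a)\ge t}m(a)q_a=B+O(\varepsilon^{-0.72}).$$

Since $q_a\le q_a^2\le q_Mq_a$, part (iii) follows from (7.2), (7.3), and $E=\frac\varepsilon2\mathcal E$. $\square$

*Proof of Corollary 4.3.* In both cases $u$ is stable. We show that it is $(3\pi,K)$-sparse, with $K$ from Theorem 4.2. Otherwise there are sequences with $K_1\to\infty$ and $\varepsilon\to0$, and points $x$ at which (4.2) fails. The construction of blow-ups in Lemma 5.1 did not use sparsity. The blow-up $U$ at $x$ thus exists and has $\int(1-|U|^2)^2\ge3\pi$.

Let $P\in C_c^\infty$ and $p=\sqrt{m(x)}\,P((\cdot-x)/\xi)$ in the centered gauge. Then $\|p\|=\varepsilon\|P\|$, so $p$ is eventually admissible in (a) and in (b).

Put $\mathcal S=\mathcal E-\mu\varepsilon^{-2}\|\cdot\|^2$. The derivative of $\mathcal S$ under scalar multiplication vanishes at $u$ and is $O(m(x))$ at $u+p$. Since $\|u+p\|^2=1+O(\varepsilon^2)$, normalizing $u+p$ changes $\mathcal S$ by $O(\varepsilon^2)=o(m(x))$. Hence $\mathcal S(u+p)-\mathcal S(u)\ge-o(m(x))$. Dividing by $m(x)$ and passing to the limit shows that $U$ is minimizing in the sense of (L). This is a contradiction. $\square$

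## 8. Conclusions.

A semidefinite Hessian determines the energy of a rotational BEC, measured from $e_0$, up to the optimal factor 4. For sparse states in the two-dimensional Thomas–Fermi scaling, it determines the vortex density and the energy up to $O(\log\eta)$. The error is $O(1)$ when $M<8\pi$, which is $O(\eta^{-1/2})$ relative to the energy scale $\sqrt\eta$. This is consistent with the near agreement of the energies reported in [20].

Theorem 4.2 concerns the undiscretized problem, and its constants are not explicit. We have not shown that every stable state is sparse. That would require, among other things, excluding large stable clusters of overlapping vortex cores.

## Appendix A. Proof of Theorem 3.2.

*Proof.* Fix small $\tau,h>0$. Choose smooth radial functions $b,k\ge0$, supported in $r<\frac12$ and in $|r-1|<h$, with $\int b=\frac12-\tau$ and $\int k=\frac12$. Put

$$\psi_0^2=\tau\pi^{-1}e^{-r^2}+b+k,\qquad V=\frac{\Delta\psi_0}{2\psi_0}.$$

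Then $V=r^2/2-1$ for $r>2$. On $\psi_0g(r)e^{il\alpha}$, the form of $-\frac12\Delta+V$ is $\frac12\int\psi_0^2(|g'|^2+l^2|g|^2/r^2)$. For the three parts of $\psi_0^2$, the Rayleigh quotients are at least $|l|$, $2l^2$, and $l^2/(2(1+h)^2)$, respectively.

Let $e_1$ be the lowest eigenvalue for $l=1$, with normalized eigenfunction $\phi_1=\psi_0ge^{i\alpha}$ and $g>0$. The lower bounds and a fixed cutoff around $r=1$ give

$$e_1=\tfrac12+O(\tau+h),\qquad\int kg^2=1+O(\tau+h).$$

Let $h\to0$ with $\tau$ fixed. Then $e^{-r^2/2}g$ is bounded in $H^1$, $g$ is equicontinuous near $r=1$, and $\int k^2\to\infty$. So the integrals $I_n=\int\psi_0^4g^{2n}$ satisfy

$$I_n/I_0=2^n+O(\tau)+o(1),\qquad n=1,2.$$

Now fix $\tau$ and $h$. Put $a=2I_1-I_2-\tau I_0$ and $\Omega=e_1-\eta a$, and let $\eta\to0$. The operator $A$ has the simple eigenvalues $0$ and $\eta a$ in the sectors $l=0$ and $l=1$. The rest of its spectrum stays above a positive constant.

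A minimizer $\phi$ of $E$ in the sector $l=1$ is stationary and tends to $\phi_1$ in the form norm, up to phase. Moreover,

$$\lambda=\eta(a+I_2+o(1)),\qquad E(\phi)=\eta(a+I_2/2+o(1)).$$

Write $p\perp\phi$ as $z\psi_0+p'$ with $p'\perp\psi_0,\phi$. Since $\int\bar\phi^2\psi_0^2=0$, we have $H(z\psi_0)=\eta|z|^2(\tau I_0+o(1))$. The form $H$ is uniformly coercive in $p'$, and the mixed terms are $O(\eta)$. Hence $H$ is coercive for small $\eta$, and $\phi$ is a strict local minimizer up to phase.

Finally, $e_0=\min(0,\eta a)$ and $E_{\min}\le E(\psi_0)=\eta I_0/2$. Therefore

$$\frac{E(\phi)-e_0}{E_{\min}-e_0}\ge\frac{2a_++I_2}{2a_-+I_0}-o(1).$$

The right side is arbitrarily close to 4 for suitable $\tau$, $h$, and $\eta$. $\square$

## Appendix B. Proof of Lemma 5.3.

*Proof.* By Lemma 5.2(b), $s^2Y_e(a+s\,\cdot)$ is bounded in $C^{1/2}$ and supported in $B(0,2)$. This gives the pointwise bounds. The formula for $\int Y_e$ follows from (5.3) and (5.5).

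Let $\mathcal L$ be the operator of $Q$, and write $(y,z)=\operatorname{Re}\bar yz$. Choose coordinates with $e=(1,0)$. From (4.1) and $[D_1,D_2]=-iB$,

$$\mathcal L(iu)=0,\qquad\mathcal L(D_1u)=-2iBD_2u+\varepsilon^{-2}(\partial_1m)u,$$

$$J:=2(iD_1u,D_2u)=\operatorname{curl}j+B\rho .$$

The identity $Q(\chi z,\chi z)=\int|\nabla\chi|^2|z|^2+\chi^2(\mathcal Lz,z)$ gives $Q(i\theta u,i\theta u)=\int\rho|\nabla\theta|^2$ and

$$Q(\chi D_1u,\chi D_1u)=\int|\nabla\chi|^2\big(\rho v_1^2+(\partial_1f)^2\big)+B\chi^2J+\frac{\chi^2}{2\varepsilon^2}\,\partial_1m\,\partial_1\rho .$$

Here $\int\chi^2J=\int\rho(B\chi^2-2\chi\nabla\chi\times v)$.

Next, $\mathcal L(i\theta u)=-iu\Delta\theta-2i\nabla\theta\cdot Du$. Integrating by parts and using $\operatorname{div}j=0$, we get

$$\begin{aligned}Q(\chi D_1u,i\theta u)&=\int\chi\,(J\,\partial_2\theta-j_1\Delta\theta)\\&=\int(B\chi\rho-\nabla\chi\times j)\,\partial_2\theta-\chi\,j\cdot\nabla\partial_1\theta=\int\rho\,Y_e\cdot\nabla\theta .\end{aligned}$$

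These identities give (5.7) and the first formula in (5.6), once the remaining terms are estimated. By Lemma 5.2(a),

$$\int|\nabla\chi|^2|\nabla f|^2\lesssim\varepsilon^2s^{-4}+m^{-1}.$$

Writing $\rho=m+(\rho-m)$ and integrating the second part by parts gives

$$\varepsilon^{-2}\Big|\int\chi^2\,\partial_1m\,\partial_1\rho\Big|\lesssim s^2\varepsilon^{-2}+|\log\varepsilon|/s .$$

In the same way, $\int(u,p_e)=\frac12\int\chi\,\partial_1\rho$ and $\int\rho\,(u,p_e)$ are $O(s^2+\varepsilon^2/s)$. Since $\mathcal Lu=2\varepsilon^{-2}\rho u$, the projection changes $Q$ by $O(\varepsilon^{-2}(s^2+\varepsilon^2/s)^2)$. All these errors are $O(\mathcal R)$.

It remains to compute the trace. The field $-\nabla\theta_e$ is the orthogonal projection of $Y_e$ onto gradients, and $Y_{e^\perp}=Y_e^\perp$. The Helmholtz decomposition therefore gives

$$\|\nabla\theta_e\|^2+\|\nabla\theta_{e^\perp}\|^2=\|Y_e\|^2=\int|v|^2|\nabla\chi|^2+B^2\chi^2-2B\chi\nabla\chi\times v .$$

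Consequently, by (5.5),

$$\int(G_e+G_{e^\perp})=B\int\big(B\chi^2-\nabla(\chi^2)\times v\big)=2\pi Bq.\qquad\square$$

## REFERENCES

[1] X. Antoine, A. Levitt, and Q. Tang, *Efficient spectral computation of the stationary states of rotating Bose–Einstein condensates by preconditioned nonlinear conjugate gradient methods*, J. Comput. Phys., 343 (2017), pp. 92–109.

[2] W. Bao and Y. Cai, *Mathematical theory and numerical methods for Bose–Einstein condensation*, Kinet. Relat. Models, 6 (2013), pp. 1–135.

[3] H. Brezis, F. Merle, and T. Rivière, *Quantization effects for $-\Delta u=u(1-|u|^2)$ in $\mathbb R^2$*, Arch. Ration. Mech. Anal., 126 (1994), pp. 35–58.

[4] L. Caffarelli and J. Salazar, *Solutions of fully nonlinear elliptic equations with patches of zero gradient: Existence, regularity and convexity of level curves*, Trans. Amer. Math. Soc., 354 (2002), pp. 3095–3115.

[5] A. Contreras and R. L. Jerrard, *Local minimizers with unbounded vorticity for the 2D Ginzburg–Landau functional*, Comm. Pure Appl. Math., 75 (2022), pp. 1997–2032.

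[6] M. Correggi, F. Pinsker, N. Rougerie, and J. Yngvason, *Critical rotational speeds for superfluids in homogeneous traps*, J. Math. Phys., 53 (2012), 095203.

[7] M. Correggi and J. Yngvason, *Energy and vorticity in fast rotating Bose–Einstein condensates*, J. Phys. A, 41 (2008), 445002.

[8] G. Di Fratta and V. V. Slastikov, *The Triangular Abrikosov Constant and the Thomas–Fermi Γ-Limit of Rotating Bose–Einstein Condensates*, preprint, arXiv:2611.17543, 2026.

[9] Z. Feng and Q. Tang, *On Preconditioned Riemannian Gradient Methods for Minimizing the Gross–Pitaevskii Energy Functional: Algorithms, Global Convergence and Optimal Local Convergence Rate*, preprint, arXiv:2510.13516, 2025.

[10] P. Henning, A. Persson, and C. Pilichos, *Numerical Vortex Resolution for the Gross–Pitaevskii Equation in the Rapid Rotation Thomas–Fermi Scaling*, preprint, arXiv:2607.06362, 2026.

[11] P. Henning and M. Yadav, *Convergence of a Riemannian Gradient Method for the Gross–Pitaevskii Energy Functional in a Rotating Frame*, preprint, arXiv:2406.03885, 2024.

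[12] R. Rodiac, *Stability Conditions for Mean-Field Limiting Vorticities of the Ginzburg–Landau Equations in 2D*, preprint, 2023.

[13] S. Rota Nodari and S. Serfaty, *Renormalized energy equidistribution and local charge balance in 2D Coulomb systems*, Int. Math. Res. Not., 2015, pp. 3035–3093.

[14] E. Sandier, *Locally minimising solutions of $-\Delta u=u(1-|u|^2)$ in $\mathbb R^2$*, Proc. Roy. Soc. Edinburgh Sect. A, 128 (1998), pp. 349–358.

[15] E. Sandier and S. Serfaty, *Limiting vorticities for the Ginzburg–Landau equations*, Duke Math. J., 117 (2003), pp. 403–446.

[16] E. Sandier and S. Serfaty, *From the Ginzburg–Landau model to vortex lattice problems*, Comm. Math. Phys., 313 (2012), pp. 635–743.

[17] R. Seiringer, *Gross–Pitaevskii theory of the rotating Bose gas*, Comm. Math. Phys., 229 (2002), pp. 491–509.

[18] S. Serfaty, *Stability in 2D Ginzburg–Landau passes to the limit*, Indiana Univ. Math. J., 54 (2005), pp. 199–221.

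[19] I. Shafrir, *Remarks on solutions of $-\Delta u=(1-|u|^2)u$ in $\mathbb R^2$*, C. R. Acad. Sci. Paris Sér. I Math., 318 (1994), pp. 327–331.

[20] T. Zhang and F. Xue, *A new preconditioned nonlinear conjugate gradient method in real arithmetic for computing the ground states of rotational Bose–Einstein condensate*, SIAM J. Sci. Comput., 46 (2024), https://doi.org/10.1137/23M1590317.
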